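# Greedy Oriented Flows: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Faigle, Kern and Peis analyzed greedy augmentation for linear programs $\max\{\mathbf 1^Tx \mid l\le Ax\le u\}$ with a $\{-1,0,1\}$-matrix $A$. They assume that the columns form a conformal system with a compatible preference order: two columns with a sign conflict have a meet that is preferred to one of them. They show that no variable is raised twice, and that selection by a potential function $g$ takes at most $\langle g\rangle|E|$ iterations, where $\langle g\rangle$ counts the values of $g$ and $E$ is the row set. We derive both theorems from one short lemma about a single augmentation, without dividing the run into phases. The proof also replaces $|E|$ by the rank of $A$. An example shows that both theorems fail if compatibility is read merely as an inequality between heights.

**Keywords** Greedy algorithm · Conformal system · Augmenting path · Edmonds–Karp rule

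## 1 Introduction

Let $A$ be a $\{-1,0,1\}$-matrix with row set $E$ and column set $\mathcal P\subseteq\{-1,0,1\}^E$, and let $l,u\in\mathbb R^E$. We are concerned with the linear program

$$\max\{\mathbf 1^Tx \mid l\le Ax\le u\}. \tag{1}$$

If $l=0$ and the columns are the signed incidence vectors of the $(s,t)$-paths of a digraph, this is the maximum flow problem. For this reason the members of $\mathcal P$ are called *paths* in general. The model and the terminology are those of Faigle, Kern and Peis [4].

**Greedy Algorithms** Let $x$ be feasible. A row $e$ *blocks* a vector $z\in\mathbb R^E$ at $x$ if

$$z_e>0 \text{ and } (Ax)_e=u_e,\qquad\text{or}\qquad z_e<0 \text{ and } (Ax)_e=l_e .$$

A path that no row blocks is *residual*, and $\mathcal P^x$ denotes the set of residual paths. Fix a strict partial order $\prec$ on $\mathcal P$, the *preference order*. The *greedy algorithm* starts from any feasible solution and repeats the following step while $\mathcal P^x\neq\emptyset$:

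- (G) Choose any $\prec$-minimal member $P$ of $\mathcal P^x$, and raise $x_P$ until some row blocks $P$.

We single out one such row and call it the *bottleneck* of the iteration. Note that $P$ is nonzero in this row. (If $P=0$ is chosen, then (1) is unbounded, and the algorithm stops without a further iteration.)

A function $g:\mathcal P\to\mathbb R$ is a *potential* if $P\prec Q$ implies $g(P)<g(Q)$. We write $\langle g\rangle$ for the number of its values. The *$g$-rule* always chooses a residual path of least $g$-value, with ties broken arbitrarily. It is a special case of (G).

**Our Results** The main results of [4] concern conformal systems with a compatible order, as defined in Sect. 2. For these, the greedy algorithm raises no variable twice [4, Theorem 1], and the $g$-rule takes at most $\langle g\rangle|E|$ iterations [4, Theorem 2].

In Sect. 3 we prove both statements at once by reading the run backwards. A path that is residual after an iteration either was residual before it and avoids its bottleneck, or can be traded for a preferred path that was residual before it. Hence a path that meets an earlier bottleneck is worse than some path that was available at that earlier time. Both theorems are immediate from this. So is the sharper bound $\langle g\rangle\operatorname{rank}A$. Sect. 4 recalls the application to regular matroids.

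Compatibility is described in [4] in two ways, by the order and by heights. We use the first, as the proofs in [4] do. Sect. 3.2 shows that the height condition suffices when paths are selected by height, but not in general.

**Related Results** The prototype is the bound of Edmonds and Karp [2] for shortest augmenting paths. Counting iterations by their bottleneck goes back to that paper. The bound was extended to linear programs in unpublished work of Bland, as reported in [1], and to regular spaces in [3]. De Loera, Hemmecke and Lee [1] prove Bland's theorem and show that steepest descent never repeats a direction.

The arguments in [1, 3, 4], like the textbook proofs in [6, 7], have two stages. They first show that the value of the chosen path changes monotonically, and then bound the length of a phase in which it is constant. In [4], the second stage shows that all paths of a phase were residual at its start, that they conform pairwise, and that tight rows therefore stay tight. This draws on a two-part lemma about residual paths. The non-repetition theorem, where no numerical value governs the choice, has a separate argument.

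From this proof we keep one ingredient, the sign check behind [4, Lemma 2(ii)], which opens the proof of our Lemma 1. The backward trading of paths replaces the rest. Non-consecutive augmentations are also compared in [1], [4, Sect. 4.2] and [6], by means of numerical values. Our comparison uses only the partial order, which is why it gives both theorems.

## 2 Conformal Systems and Compatibility

For $y,z\in\mathbb R^E$, write $y\sqsubseteq z$ if every $y_e$ lies in the closed interval between $0$ and $z_e$. This relation is transitive. Two paths $P,Q$ are *conforming* if $P_eQ_e\ge0$ for all $e\in E$. In that case $P\sqsubseteq P+Q$ and $Q\sqsubseteq P+Q$.

**Definition 1** ([4]) The system $\mathcal P$ is *conformal* if every non-conforming pair $P,Q\in\mathcal P$ is assigned a conforming pair $P\wedge Q,\ P\vee Q\in\mathcal P$, its *meet* and *join*, with

$$(P\wedge Q)+(P\vee Q)\sqsubseteq P+Q .$$

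The order $\prec$ is *compatible* if meet and join can always be named so that $P\wedge Q\prec P$ or $P\wedge Q\prec Q$.

Taking $R=P\wedge Q$ gives the only property that we need:

- (C) For all non-conforming $P,Q\in\mathcal P$ there is a path $R\sqsubseteq P+Q$ with $R\prec P$ or $R\prec Q$.

## 3 The Number of Augmentations

**Lemma 1** *Assume (C). Let a greedy iteration lead from $x$ to $x'$ with bottleneck $b$, and let $Q\in\mathcal P^{x'}$. Then at least one of the following holds:*

*(a) $R\prec Q$ for some $R\in\mathcal P^x$;*

*(b) $Q\in\mathcal P^x$ and $Q_b=0$.*

*Proof* Let $P$ be the chosen path. No row $e$ blocks $P+Q$ at $x$. Indeed, let $P_e+Q_e>0$, the negative case being symmetric. If $P_e=1$, then $(Ax)_e<u_e$ because $P\in\mathcal P^x$. Otherwise $P_e=0$ and $Q_e=1$, so $(Ax)_e=(Ax')_e<u_e$ because $Q\in\mathcal P^{x'}$. Thus every path $R\sqsubseteq P+Q$ lies in $\mathcal P^x$.

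If $P$ and $Q$ are non-conforming, take $R$ from (C). Since $P$ is minimal in $\mathcal P^x$, we have $R\prec Q$, which is (a). If they are conforming, then $Q\sqsubseteq P+Q$, so $Q\in\mathcal P^x$. Moreover, $Q_b\in\{0,P_b\}$, and at $x'$ the row $b$ blocks $P$ but not $Q$. So $Q_b=0$, which is (b). $\square$

**Theorem 1** *Let $(\mathcal P,\prec)$ be a compatible conformal system or, more generally, satisfy (C). For all capacities and every feasible initial solution:*

*(i) The greedy algorithm raises no variable twice.*

*(ii) For any potential $g$, the $g$-rule uses each value of $g$ at most $|E|$ times. Hence it stops after at most $\langle g\rangle|E|$ iterations.*

*Proof* Let iteration $i$ start from $x_i$, choose $P_i$ and have bottleneck $b_i$. We claim that for $i<j$,

$$(P_j)_{b_i}\ne0\quad\Longrightarrow\quad R\prec P_j\ \text{ for some } R\in\mathcal P^{x_i}. \tag{2}$$

Start with $Q=P_j\in\mathcal P^{x_j}$ and apply Lemma 1 to the iterations $j-1,\dots,i$ in turn, replacing $Q$ by $R$ whenever (a) holds. We end with a path in $\mathcal P^{x_i}$. At least one replacement occurs, since otherwise (b) at iteration $i$ gives $(P_j)_{b_i}=0$. Transitivity of $\prec$ now yields (2).

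(i) If $P_j=P_i$ with $i<j$, then (2) contradicts the minimality of $P_i$ in $\mathcal P^{x_i}$.

(ii) If $b_j=b_i$ with $i<j$, then (2) gives $g(P_i)\le g(R)<g(P_j)$. So iterations with the same $g$-value have different bottlenecks. $\square$

This completes the proof of Theorems 1 and 2 of [4].

### 3.1 Rank and Shortest Paths

**Corollary 1** *Assume (C), and let $g$ be a potential. In a run of the $g$-rule, the chosen paths of any one $g$-value are linearly independent. Hence there are at most $\langle g\rangle\operatorname{rank}A$ iterations.*

*Proof* If $i<j$ and $g(P_i)=g(P_j)$, then $(P_j)_{b_i}=0$, since otherwise (2) gives $g(P_i)\le g(R)<g(P_j)$. So these paths, restricted to their bottleneck rows, form a triangular matrix with diagonal entries $\pm1$. $\square$

The *length* of a vector $z\in\mathbb R^E$ is $|z|=\sum_e|z_e|$.

**Corollary 2** ([4, Corollary 1]) *On a conformal system, augmentation along shortest residual paths takes at most $|E|^2$ iterations.*

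*Proof* For non-conforming $P,Q$ we have

$$|P\wedge Q|+|P\vee Q|=|(P\wedge Q)+(P\vee Q)|\le|P+Q|<|P|+|Q| .$$

So the shorter of meet and join is shorter than $P$ or $Q$, and the order by length is compatible. The paths used for augmentation have lengths in $\{1,\dots,|E|\}$. Apply Theorem 1(ii) with the length as potential. $\square$

### 3.2 Compatibility and Height

Let the *height* $h(P)$ be the largest size of a chain in $(\mathcal P,\prec)$ with top element $P$. The formula displayed in [4, Definition 2] requires, for non-conforming $P,Q$, that

$$\min\{h(P\wedge Q),\,h(P\vee Q)\}<\max\{h(P),\,h(Q)\}. \tag{3}$$

The text following that definition identifies (3) with the condition in our Definition 1. That condition implies (3), but the converse is false.

On a conformal system, (3) does suffice for the $h$-rule. It says precisely that the order $P\prec' Q:\Leftrightarrow h(P)<h(Q)$ is compatible. Both conclusions of Theorem 1 therefore hold for the $g$-rule whenever $g$ is a potential for $\prec'$, in particular for $g=h$. They do not extend to all potentials for $\prec$.

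**Proposition 1** *There is an instance of (1) with a conformal system, an order satisfying (3) and a potential $g$, on which the $g$-rule raises a variable twice and takes more than $\langle g\rangle|E|$ iterations.*

*Proof* We add one arc to the familiar bad example for flow augmentation. Take arcs $sv,sw,vt,wt$ of capacity $10$, an arc $vw$ of capacity $1$ and an arc $st$ of capacity $0$. Let $l=0$. The signed $(s,t)$-paths are

$$P=svwt,\qquad Q=swvt,\qquad R=svt,\qquad S=swt,\qquad D=st .$$

The only non-conforming pair is $P,Q$, and $P+Q=R+S$. So the system is conformal, with meet $R$ and join $S$.

Let $D\prec P$ and $D\prec Q$ be the only relations. Then $h(R)=h(S)=1$ and $h(P)=h(Q)=2$, so (3) holds. Define a potential by

$$g(D)=0,\qquad g(P)=g(Q)=1,\qquad g(R)=g(S)=2 .$$

The path $D$ is never residual. Starting from $x=0$, the $g$-rule therefore alternates between $P$ and $Q$, sending one unit each time. It takes $20$ iterations, whereas $\langle g\rangle|E|=18$. $\square$

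## 4 Flows in Regular Matroids

For completeness we recall from [3, 4] why Corollary 2 applies to regular flows. The optimality statement is attributed in [4] to Hamacher [5].

Let $U$ be a totally unimodular matrix with columns indexed by $E\cup\{e^*\}$, where $e^*\notin E$ and column $e^*$ is nonzero. A *circuit* is a nonzero $\{-1,0,1\}$-vector of minimal support in $\ker U$. We use the standard decomposition theorem [8] (see also [3, Sect. 2]): every $z\in\ker U$ is a sum of vectors $\lambda C\sqsubseteq z$ with $C$ a circuit and $\lambda>0$. If $z$ is integral, one can take all $\lambda=1$, allowing repeated circuits.

**Corollary 3** ([4]) *Let $\mathcal P$ consist of all $P$ such that $(P,1)$ is a circuit of $U$. From any feasible solution, augmentation along shortest residual paths solves (1) in at most $|E|^2$ iterations.*

*Proof* For $P,Q\in\mathcal P$, write $(P+Q,2)$ as a sum of circuits $C\sqsubseteq(P+Q,2)$. Exactly two summands have last entry $1$, and their restrictions to $E$ serve as meet and join. So $\mathcal P$ is conformal. As $0\notin\mathcal P$, Corollary 2 shows that a solution $x$ with $\mathcal P^x=\emptyset$ is reached within $|E|^2$ iterations.

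Suppose a feasible $y$ had $\mathbf 1^Ty>\mathbf 1^Tx$. The decomposition of $\big(A(y-x),\mathbf 1^T(y-x)\big)\in\ker U$ would contain a term $\lambda(P,1)$. Then $Ax+\lambda P$ lies componentwise between $Ax$ and $Ay$, so $P\in\mathcal P^x$, a contradiction. $\square$

## 5 Open Problems

For a total order, every potential has $|\mathcal P|$ values, and Theorem 1 bounds the number of iterations only by $|\mathcal P|$. Our argument thus does not answer the question in [4] of whether suitably chosen left–right orders of network paths give a polynomial bound.
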